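# Policy Identification in Low-Rank Bandits: An Anchor-Graph Algorithm and the Optimal Exponent 5/3

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a bandit problem with $n$ users, $m$ arms and a mean payoff matrix of rank at most $r$. Users arrive at random, and the agent must output an $\epsilon$-optimal assignment of arms to users. If the users form $r$ clusters, $\tilde\Theta(r(n+m)/\epsilon^2)$ rounds are necessary and sufficient, in line with the number of parameters. For general rank-$r$ matrices the sample complexity has been open. We show that for all $r\le n\le m$ it is
$$\tilde\Theta\Big(\min\big\{nm,\; rm+r^{5/3}n^{2/3}m^{1/3}\big\}\big/\epsilon^2\Big).$$
For all $n$ and $m$, $\tilde O(r^{5/3}(n+m)/\epsilon^2)$ rounds suffice, and the exponent $5/3$ cannot be lowered. The algorithm runs in polynomial time and needs no incoherence, conditioning or gap assumption. It builds a graph on the arms, predicts each payoff from its neighbors, and keeps a separate confidence width for each user. The lower bound holds for every adaptive algorithm.

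## 1 Introduction

In a pure-exploration bandit problem, an agent samples noisy payoffs and then recommends an arm. With $m$ arms, finding an $\epsilon$-optimal one takes order $m/\epsilon^2$ samples. A recommender system faces $n$ such problems, one per user, and solving them separately costs $nm/\epsilon^2$.

The standard way to relate users is to assume that the payoff matrix has small rank $r$. The matrix then has about $r(n+m)$ parameters, which suggests a cost of $r(n+m)/\epsilon^2$. Lee et al. (2023) proved this rate when the matrix has only $r$ distinct rows. For general low-rank matrices, the guarantees we know of either require incoherence and good conditioning, or have exponents that deteriorate with $r$.

The difficulty is that a joint fit of all parameters controls the average error, while a recommendation depends on the largest error in a row. Yang, Dong and Toni (2020) met a related obstacle in graph bandits and responded by working locally. They estimate a node from its neighbors' own least-squares estimates, normalize the neighbor weights so that errors are not amplified, and give each user a separate confidence width. We carry the last of these ideas to the low-rank problem, where no graph is given. Our contributions are:

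- An estimator that predicts payoffs from a few anchor arms, with a per-user confidence width computed from data.
- A polynomial-time algorithm, **AnchorBoost**, which chooses anchors where earlier confidence intervals failed. It uses $\tilde O(r^{5/3}(n+m)/\epsilon^2)$ rounds on every bounded rank-$r$ matrix.
- A matching lower bound whenever $n\le m$. In particular, the rate $r(n+m)/\epsilon^2$ is impossible. For square matrices, low rank saves at most logarithmic factors once $r\ge n^{3/5}$.

## 2 Related work

Work on low-rank multi-user bandits can be divided by the additional structure it assumes.

*Spectral methods* assume incoherent factors and a bounded condition number. Jain and Pal (2023) study regret under such conditions. Jedra et al. (2024) study policy identification in our protocol. For well-conditioned incoherent matrices, their bound has a leading term of order $(n+m)/\epsilon^2$, up to factors involving the rank. Anchor methods in low-rank reinforcement learning (Shah et al., 2020; Sam et al., 2023) use a generative model, so they can concentrate samples on chosen rows. They also need suitable anchors or incoherence.

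*Cluster methods* assume that rows repeat. The closest work to ours is that of Lee et al. (2023), who settle policy identification for $r$ clusters. They reach general low-rank matrices by discretizing the user factors, at a cost exponential in $r$. Lu and Zhang (2026) study optimal regret in the cluster model. Our results differ in two ways:

- We assume only bounded entries and rank at most $r$.
- We show that general rank is strictly harder than clustering, by a factor $r^{2/3}$ for large square matrices.

Several of our tools are established. Lemma 1 is the leave-one-out leverage argument of Cohen et al. (2015). Using replicated measurements to correct a regression is standard (Fuller, 1987). The reweighting follows Clarkson (1995) and boosting by filtering (Freund, 1995). The lower bound uses Gaussian interpolation and integration by parts, as in the cavity method. It also completes an adaptive Gaussian experiment to a fixed amount of information, an idea related to adaptive composition in Gaussian privacy (Smith and Thakurta, 2022). From Yang, Dong and Toni (2020) we take the idea of per-user confidence widths, but use none of their theorems.

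## 3 Setting

The unknown matrix $\Theta\in[-1,1]^{n\times m}$ has rank at most $r\le\min\{n,m\}$. In round $t$, a user $i_t$ is drawn uniformly from $[n]$, independently of the past. The agent sees $i_t$, selects an arm $j_t$, and observes
$$y_t=\Theta_{i_tj_t}+\eta_t .$$
Each entry has a fixed, centered, 1-sub-Gaussian noise distribution, and draws are independent. The agent knows $n,m,r$. It eventually returns a policy $\hat\pi:[n]\to[m]$, which is *$\epsilon$-optimal* if
$$\frac1n\sum_{i=1}^n\Big(\max_j\Theta_{ij}-\Theta_{i\hat\pi(i)}\Big)\le\epsilon .$$

The letters $c,C$ denote positive absolute constants. The notation $\tilde O,\tilde\Theta$ hides polylogarithmic factors in $n,m,1/\epsilon$ and the inverse failure probability. We write $\|x\|_B^2=x^\top Bx$, and $\|\cdot\|$ is the Euclidean or operator norm.

The agent cannot choose users, but it can wait for them. By a Chernoff bound, a batch of measurements with at most $q$ pulls per user takes $O(n(q+\log n))$ rounds in expectation.

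## 4 Anchor-Graph Estimator

Let $A=(a_1,\dots,a_k)$ be a list of arms, called anchors. Arm $j$ is *covered* by $A$ if some $w\in\mathbb R^k$ satisfies
$$\Theta_{\cdot j}-\sum_{l=1}^k w_l\Theta_{\cdot a_l}=0,\qquad \|w\|\le1 . \tag{1}$$
If we join $j$ to the anchors with signed weights $w_l$, the left side plays the role of a Laplacian residual at $j$. The norm constraint replaces the unit row sum of a random-walk matrix. Every anchor is covered, and adding anchors preserves coverage.

**Lemma 1.** *Select each entry $(i,j)$ independently with probability $p_{ij}$, and let $A$ list the arms of the selected entries. Then*
$$\mathbb E\sum_{i,j}p_{ij}\mathbf 1\{j\text{ is not covered by }A\}\le 2r .$$

*Proof.* See Appendix A.

The weights in (1) are unknown and must be estimated. Fix an accuracy $\varepsilon\in(0,1/2]$ and a parameter $s\in[1,\sqrt k]$, and set
$$\lambda=\varepsilon^2/k,\qquad \tau=s\lambda,\qquad N=\lceil ks^2/\varepsilon^2\rceil .$$
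Let $x_i=(\Theta_{ia_1},\dots,\Theta_{ia_k})^\top$. For each user, form four independent estimates $z_i^{(1)},\dots,z_i^{(4)}$ of $x_i$, each coordinate being an average of $\lceil1/\tau\rceil$ payoffs. Then play each arm $j$ on a block $\mathcal T_j$ of $N$ fresh rounds, whichever users arrive. Define
$$G=\lambda I+\frac1n\sum_i z_i^{(1)}z_i^{(2)\top},\qquad
\hat w_j=G^{-1}\frac1N\sum_{t\in\mathcal T_j}z^{(1)}_{i_t}y_t,\qquad
\hat\Theta_{ij}=\langle z_i^{(3)},\hat w_j\rangle . \tag{2}$$
Because $G$ uses two independent copies, measurement noise does not bias it. This lets the regularizer $\lambda$ be smaller than the noise level $\tau$.

### 4.1 Construction of Confidence Intervals

Without incoherence, some users are predicted much less accurately than others. We give user $i$ the width
$$\beta_i=C_1\varepsilon\sqrt{1+|\hat\ell_i|/k},\qquad \hat\ell_i=z_i^{(3)\top}G^{-1}z_i^{(4)} . \tag{3}$$
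If $G$ is singular or $\frac1n\sum_i\beta_i>C_2\varepsilon$, we set all predictions and widths to zero.

**Lemma 2.** *There are absolute constants $C_1,C_2,C_3$ such that, if $n\ge C_3ks^2$, then for every user $i$ and every covered arm $j$,*
$$\mathbb P\big(|\hat\Theta_{ij}-\Theta_{ij}|>\beta_i\big)\le 1/32 .$$
*The widths always satisfy $\frac1n\sum_i\beta_i\le C_2\varepsilon$. The expected number of rounds is $\tilde O\big((nk^2/s+mks^2)/\varepsilon^2\big)$.*

*Proof.* See Appendix B.

**Remark 1.** The algorithm will look for new anchors among entries whose intervals fail. With one common width, atypical users could keep producing failures on arms that are already covered, hiding the rare failures that point to a missing anchor. The widths (3) make the failure probability small on every covered entry, while their average remains $O(\varepsilon)$.

## 5 Algorithm

Set
$$J=\lceil\log_2(1/\varepsilon)\rceil,\qquad L=\lceil\log_2m\rceil+J+1,\qquad k=640\,rLJ,$$
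and let $s$ be $(nk/m)^{1/3}$ clipped to $[1,\sqrt k]$.

The algorithm works at scales $\gamma_l=2^l\varepsilon$, $l\in[J]$. At scale $l$, each entry has a *reference value* $\tilde\Theta_{ij}$, the average of $\lceil2\log(40nmJ)/\gamma_l^2\rceil$ dedicated payoffs. A reference value is measured only when first needed and is then stored.

> **Algorithm 1: one run of AnchorBoost**
>
> For each scale $l=1,\dots,J$:
>
> 1. Give every entry the weight $\omega^1_{ij}=1/(nm)$.
> 2. For stages $h=1,\dots,L$:
>    - Select entries independently with probabilities $\min\{1,64r\omega^h_{ij}\}$. Abort the run if more than $k$ are selected.
>    - Use their arms as anchors, padded arbitrarily to length $k$. Compute $\hat\Theta^h$ and $\beta^h$ from (2) and (3) with fresh data.
>    - Call $(i,j)$ *missed* if $|\hat\Theta^h_{ij}-\tilde\Theta_{ij}|>\beta_i^h+\gamma_l$. Multiply the weights of missed entries by $8$ and the other weights by $1/2$.
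>    - *Drop* every entry whose weight now exceeds $2^l/n$, by setting its weight to zero.
> 3. Give each user $i$ the candidate arm $\arg\max_j\operatorname{median}_h\hat\Theta^h_{ij}$.

Selection does not require all reference values. First mark each entry independently with probability $p_l=\min\{1,64r2^l/n\}$. Measure the reference values of the marked entries, and compute their weights from the stored predictions. Then keep each marked entry with probability $\min\{1,64r\omega^h_{ij}\}/p_l$.

For target accuracy $\epsilon$ and failure probability $\delta$, **AnchorBoost** sets $\varepsilon=c\epsilon/\log^2(2m/\epsilon)$ and makes $\lceil\log_2(2/\delta)\rceil$ independent runs. Each run is stopped at ten times the bound on its expected length derived in Appendix C. The algorithm then measures each user's candidates to accuracy $\epsilon/4$ and returns the empirically best one.

If $n<C_3ks^2$, or if measuring every entry to accuracy $\epsilon/2$ is cheaper, the algorithm measures every entry instead.

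## 6 Analysis

### 6.1 Upper Bound

**Theorem 1.** *Let $\epsilon,\delta\in(0,1/2]$. On every instance, **AnchorBoost** runs in polynomial time, uses*
$$\tilde O\Big(\min\big\{nm,\; rm+r^{5/3}n^{2/3}m^{1/3}+r^{3/2}n\big\}\big/\epsilon^2\Big)$$
*rounds, and returns an $\epsilon$-optimal policy with probability at least $1-\delta$.*

*Proof.* See Appendix C.

### 6.2 Lower Bound

**Theorem 2.** *Let $1\le r\le n\le m$, $m\ge2$ and $0<\epsilon\le1/12$. Suppose an algorithm uses at most $T$ rounds and returns an $\epsilon$-optimal policy with probability at least $3/4$ on every instance with standard Gaussian noise. Then*
$$T\ge \frac{c\,\min\{nm,\; rm+r^{5/3}n^{2/3}m^{1/3}\}}{\epsilon^2\log^2(m/\epsilon)} .$$

*Proof.* See Appendices D to F.

When $n\le m$, the term $r^{3/2}n$ is at most $r^{5/3}n^{2/3}m^{1/3}$, so the two theorems match.

**Remark 2.** The exponent has an informal explanation. In the hard instance, a user and the user's best arm share a random vector of dimension about $r$. An additional low-rank term prevents the agent from concentrating its measurements on a few directions.

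With $q/\epsilon^2$ pulls per user, the agent learns a fraction $q/r^2$ of the variance of each user vector. Arms are observed only through these poorly known users. So $q'/\epsilon^2$ pulls of an arm reveal a fraction $(q/r^2)(q'/r^2)$ of its variance. Recognizing a match requires the product of the two fractions to exceed $1/r$, that is, $q^2q'\gtrsim r^5$. Setting $nq=mq'$ gives the rate.

### 6.3 Comparison with Clustered and Well-Conditioned Models

For $n=m$, up to logarithmic factors, the sample complexities are:

| Assumption on $\Theta$ | Sample complexity |
|---|---|
| None | $n^2/\epsilon^2$ |
| At most $r$ distinct rows (Lee et al., 2023) | $rn/\epsilon^2$ |
| Rank at most $r$ (Theorems 1 and 2) | $\min\{n^2,r^{5/3}n\}/\epsilon^2$ |

Theorem 2 is consistent with the smaller leading terms available for a fixed well-conditioned matrix as $\epsilon\to0$. Its hard matrices have entries of order $\epsilon$, and at that scale the product of the errors in the two factors is not a lower-order term.

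## 7 Conclusion

Local prediction with per-user confidence widths gives a polynomial-time algorithm for policy identification on arbitrary low-rank matrices. Its sample complexity is optimal up to logarithms whenever $n\le m$, and $5/3$ is the exact exponent of $r$ in bounds of the form $r^a(n+m)/\epsilon^2$. We do not determine the finer dependence on $n/m$ when users greatly outnumber arms. The case in which the agent may choose the user is also left open.

## Appendix A

**Proof of Lemma 1.** Fix a list $A$. Let $\Theta_A$ contain the corresponding columns, and let $P$ be the orthogonal projection onto the row space of $\Theta_A$. Since $\Theta_AP=\Theta_A$,
$$(1-P_{ll})\Theta_{\cdot a_l}=\sum_{l'\ne l}P_{l'l}\Theta_{\cdot a_{l'}},\qquad \sum_{l'\neq l}P_{l'l}^2=P_{ll}-P_{ll}^2 .$$
If $P_{ll}\le1/2$, the other anchors therefore cover $a_l$, with squared weight norm $P_{ll}/(1-P_{ll})\le1$. As $\operatorname{tr}P\le r$, at most $2r$ members of any list are not covered by the others.

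The event that $(i,j)$ is selected is independent of the other selections. Taking expectations in this count gives
$$\sum_{i,j}p_{ij}\,\mathbb P\big(j\text{ is not covered by the selected entries other than }(i,j)\big)\le2r .$$
Adding an anchor preserves coverage, so the lemma follows. ∎

## Appendix B

**Proof of Lemma 2.** The width and cost bounds follow from the construction. It remains to bound the failure probability.

Let $X$ have rows $x_i^\top$, and let $Z_a=X+\Xi_a$ have rows $z_i^{(a)\top}$. The entries of the $\Xi_a$ are independent, centered and sub-Gaussian with variance proxy $\tau$. Put
$$B=\lambda I+X^\top X/n,\qquad \ell_i=x_i^\top B^{-1}x_i .$$
Then $\frac1n\sum_i\ell_i\le k$.

*Step 1: $G$ approximates $B$.* For a fixed $p\times n$ matrix $M$ and unit vectors $v,v'$, the variable $v^\top M\Xi_av'$ has variance proxy $\tau\|M\|^2$. A union bound over $1/4$-nets shows that $\|M\Xi_a\|\le C\sqrt{\tau(p+k)}\|M\|$ with probability at least $1-1/600$.

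Apply this three times, the last time conditionally on $Z_1$. On an event $\mathcal E$ of probability at least $1-1/200$,
$$\|\Xi_1\|\le C\sqrt{\tau n},\qquad \|B^{-1/2}X^\top\Xi_1\|\le C\sqrt{\tau kn},\qquad \|B^{-1/2}Z_1^\top\Xi_2\|\le C\sqrt{\tau k}\,\|Z_1B^{-1/2}\| .$$
The first bound gives $\|Z_1B^{-1/2}\|\le C\sqrt{sn}$. Since $n\ge C_3ks^2$ with $C_3$ large, the other two give
$$\|B^{-1/2}X^\top\Xi_1/n\|\le\sqrt\lambda/6,\qquad \|B^{-1/2}Z_1^\top\Xi_2/n\|\le\sqrt\lambda/6 . \tag{4}$$
Now $G-B=(\Xi_1^\top X+Z_1^\top\Xi_2)/n$, so $\|B^{-1/2}(G-B)B^{-1/2}\|\le1/3$. Hence
$$\|B^{1/2}G^{-1}B^{1/2}-I\|\le1/2 . \tag{5}$$
From now on, condition on $Z_1,Z_2$ in $\mathcal E$, and consider (2) and (3) before any reset to zero.

*Step 2: prediction error.* Write $\Theta_{\cdot j}=Xw$ with $\|w\|\le1$. The mean of $\hat w_j$ is
$$\bar w=G^{-1}Z_1^\top Xw/n=w-G^{-1}\big(\lambda w+Z_1^\top\Xi_2w/n\big).$$
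By (4) and (5), $\|\bar w-w\|_B\le2\sqrt\lambda$, and so $\|\bar w\|\le3$. The rounds in $\mathcal T_j$ are i.i.d. and $\mathbb E[y_t^2\mid i_t]\le2$. Thus
$$\operatorname{Cov}(\hat w_j)\preceq\frac2N\,G^{-1}\frac{Z_1^\top Z_1}{n}G^{-\top}\preceq\frac{Cs}{N}B^{-1}.$$
Decompose the error as
$$\hat\Theta_{ij}-\Theta_{ij}=\langle x_i,\bar w-w\rangle+\langle z_i^{(3)}-x_i,\bar w\rangle+\langle z_i^{(3)},\hat w_j-\bar w\rangle .$$
The three second moments are at most $4\lambda\ell_i$, $9\tau$, and $\frac{Cs}{N}(\ell_i+\tau\operatorname{tr}B^{-1})\le\frac{Cs}{N}(\ell_i+sk)$. Substituting the parameters gives
$$\mathbb E(\hat\Theta_{ij}-\Theta_{ij})^2\le C\varepsilon^2(1+\ell_i/k). \tag{6}$$

*Step 3: widths.* By (5), $\mathbb E\hat\ell_i\in[\ell_i/2,3\ell_i/2]$ and
$$\operatorname{Var}\hat\ell_i\le\tau\|G^{-1}x_i\|^2+\tau\|G^{-\top}x_i\|^2+\tau^2\|G^{-1}\|_F^2\le C(s\ell_i+ks^2).$$
Since $s\le\sqrt k$, Chebyshev's inequality gives $|\hat\ell_i|\ge\ell_i/4-Ck$ except with probability $1/200$. In that case $1+\ell_i/k\le C(1+|\hat\ell_i|/k)$. For large $C_1$, (6) then bounds the error by $\beta_i$, except with further probability $1/200$.

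Finally, $\mathbb E|\hat\ell_i|\le C(\ell_i+k)$, so the average width has mean at most $CC_1\varepsilon$. For large $C_2$, the reset has probability at most $1/200$. The four failure probabilities sum to less than $1/32$. ∎

## Appendix C

**Proof of Theorem 1.** Consider one run. We may regard all reference values as drawn in advance. With probability at least $0.95$, they satisfy $|\tilde\Theta_{ij}-\Theta_{ij}|\le\gamma_l$ for all entries and scales. For the accuracy analysis, condition on such values. After an abort, define all weights to be zero.

*Step 1: total weight.* Fix a scale $l$. Let $\Omega_h=\sum_{i,j}\omega^h_{ij}$, and let $\Omega_h'\ge\Omega_{h+1}$ be the total after the multiplication in stage $h$, before dropping. Condition on the earlier stages.

Entries with $64r\omega^h_{ij}\ge1$ are selected, so their arms are covered. By Lemma 1, the expected weight on uncovered arms is at most $2r/(64r)=1/32$. By Lemma 2, each entry on a covered arm is missed with probability at most $1/32$. Hence
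$$\mathbb E[\Omega_h'\mid\text{earlier stages}]\le\frac{\Omega_h}2+8\Big(\frac{\Omega_h}{32}+\frac1{32}\Big)=\frac34\Omega_h+\frac14 .$$
By induction, $\mathbb E\Omega_h\le1$ and $\mathbb E\Omega'_h\le1$.

Each stage thus selects at most $64r$ entries in expectation, so the run aborts with probability at most $64rLJ/k=0.1$. Each dropped entry has weight above $2^l/n$, so the expected number dropped at scale $l$ is at most $Ln2^{-l}$.

*Step 2: candidates.* Suppose the run does not abort. An entry that is never dropped and is missed in at least $L/2$ stages would have final weight at least $2^L/(nm)>2^l/n$, a contradiction. So the median prediction of an undropped entry has error at most $\bar\beta_i+2\gamma_l$, where $\bar\beta_i$ is the sum of user $i$'s widths over all stages and scales. Moreover, $\frac1n\sum_i\bar\beta_i\le C_2LJ\varepsilon$.

Let $D_{il}$ indicate that row $i$ has a dropped entry at scale $l$. Let $l_i$ be the first scale with $D_{il}=0$, or $J+1$ if there is none. The best candidate of user $i$ loses at most $2\bar\beta_i+4\gamma_{l_i}$. This also holds when $l_i=J+1$, because $\gamma_{J+1}\ge2$. Furthermore,
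$$\gamma_{l_i}\le\gamma_1+2\sum_{l=1}^J\gamma_lD_{il}.$$
By Step 1, the average of the right side over users has expectation at most $2\varepsilon+2LJ\varepsilon$. By Markov's inequality, outside an event of probability $0.1$, the best candidates lose at most $CLJ\varepsilon\le\epsilon/2$ on average.

*Step 3: rounds.* In a stage at scale $l$, the largest number of marked entries in any row has expectation $O(mp_l+\log 2n)$. Measuring their reference values takes
$$\tilde O\big((rm2^l+n)/\gamma_l^2\big)=\tilde O\big((rm+n)/\varepsilon^2\big)$$
rounds in expectation. Together with Lemma 2, the expected length of a run is $\tilde O(Q/\varepsilon^2)$, where $Q=nk^2/s+mks^2$. Our choice of $s$ gives
$$Q\le\begin{cases}2km & \text{if } nk\le m,\\ 2k^{5/3}n^{2/3}m^{1/3} & \text{if } m/k\le n\le m\sqrt k,\\ 2k^{3/2}n&\text{if } n\ge m\sqrt k .\end{cases}$$
Stopping the run at ten times this expectation bound adds failure probability at most $0.1$.

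*Step 4: conclusion.* A run succeeds with probability above $1/2$, so some run succeeds with probability at least $1-\delta/2$. In $\tilde O(n/\epsilon^2)$ further rounds, all candidates are measured to accuracy $\epsilon/4$ with probability at least $1-\delta/2$. The final selection then loses at most another $\epsilon/2$.

If $n<C_3ks^2$, measuring every entry costs $\tilde O(nm/\epsilon^2)$, and $nm\le C_3Q$. Since $k=\tilde O(r)$, the stated bound holds in every case. All computations are sampling, averaging, sorting and matrix operations of polynomial size. ∎

## Appendix D

**Proof of Theorem 2.** Put $\sigma=10\epsilon$.

*Step 1: the term $rm$.* Split the users into $r$ groups of size at most $2n/r$. Give each group an independent, uniformly random arm of payoff $\sigma$, and let all other payoffs be zero. For one group, compare with the instance in which that group's rows are zero. The group is served at most $2T/r$ times in expectation. So the KL divergence from that instance, averaged over the group's good arm, is at most $\sigma^2T/(rm)$.

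By Pinsker's inequality, a given user receives the good arm with probability at most $1/m+\sqrt{\sigma^2T/(2rm)}$. An $\epsilon$-optimal policy is correct for at least $9/10$ of the users, so this probability must average at least $0.675$. Therefore
$$T\ge rm/(50\sigma^2). \tag{7}$$
This proves the theorem for $r=1$. For $r\ge2$, take a large absolute constant $C_0$ and define
$$d=\lfloor r/2\rfloor,\qquad \Lambda=C_0\log(m/\epsilon),\qquad q=\Lambda^{-2}\min\{m,(d^5m/n)^{1/3}\}.$$
It remains to show $T\ge cnq/\sigma^2$. If $m>nd$ or $q<d$, then $nq\le rm$ and (7) suffices. Otherwise,
$$\Lambda^2\le d\le q\le\Lambda^{-2}\min\{m,d^2\}. \tag{8}$$
Assume (8), and suppose for a contradiction that $T\le nq/(2\sigma^2)$.

*Step 2: the instance.* Let $\mathcal P=\{1,\dots,\lceil n/2\rceil\}$, and let $\pi:\mathcal P\to[m]$ be a uniformly random injection. Independently draw $v_j,a_j\sim N(0,I_d/d)$ for $j\in[m]$, and $\alpha_i\sim N(0,I_d/\Lambda)$ for $i\in\mathcal P$. Set $\Theta=\sigma Y$, where
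$$Y_{ij}=\langle v_{\pi(i)},v_j\rangle+\langle\alpha_i,a_j\rangle\qquad(i\in\mathcal P),$$
and the other rows are zero. The rank is at most $2d\le r$.

By Gaussian tail bounds, with probability at least $0.99$, all $\|v_j\|^2$ lie in $[0.9,1.1]$ and all the other inner products in this formula lie in $[-0.1,0.1]$. Then $|\Theta_{ij}|\le1$, and arm $\pi(i)$ is best for user $i$ by at least $6\epsilon$. An $\epsilon$-optimal policy must then agree with $\pi$ on at least $2/3$ of $\mathcal P$.

With probability at least $0.99$, no user arrives more than $q/\sigma^2$ times. By averaging, we can fix such an arrival sequence, the algorithm's random seed, and a user in $\mathcal P$, say user 1, such that
$$\mathbb P(\hat\pi(1)=\pi(1))\ge0.46 . \tag{9}$$

*Step 3: stopping.* Write $j^*=\pi(1)$ and $\mathcal P'=\mathcal P\setminus\{1\}$. Let $\mu_{ij}$ be $\sigma^2$ times the number of pulls of $(i,j)$ so far, and put $\nu_i=q+\sum_{i'}\mu_{i'\pi(i)}$. Every row of $\mu$ sums to at most $q$, and $\sum_{i\in\mathcal P'}\nu_i\le2nq$. Halt the algorithm just before any pull that would violate one of
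$$K_1:=\mu_{1j^*}\le10^{-4},\qquad K_2:=\sum_{i\in\mathcal P'}\mu_{ij^*}\mu_{1\pi(i)}\le\frac{200q^2}{m},\qquad K_3:=\sum_{i\in\mathcal P'}\mu_{ij^*}\nu_i\le\frac{400nq^2}{m}. \tag{10}$$
Let $\phi=1$ if the algorithm is halted or outputs $\hat\pi(1)=j^*$, and $\phi=0$ otherwise.

*Step 4: interpolation.* For $\rho\in[0,1]$, replace the first row by $Y_{1j}=\langle u,v_j\rangle+\langle\alpha_1,a_j\rangle$, where
$$u=\rho v_{j^*}+\sqrt{1-\rho^2}\,v_0$$
and $v_0\sim N(0,I_d/d)$ is independent. At $\rho=1$ this is the original model, so $\mathbb E\phi\ge0.46$ by (9).

At $\rho=0$, condition on $\pi|_{\mathcal P'}$ and on the entire unhalted transcript. Then $j^*$ is uniform on a set of at least $m/2$ arms. The unhalted values of $K_1,K_2,K_3$ therefore have means at most $2q/m$, $2q^2/m$ and $4nq^2/m$. Also, $\mathbb P(\hat\pi(1)=j^*)\le2/m$. By Markov's inequality and (8), $\mathbb E\phi\le0.04$.

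Now define the *blanked* model by deleting the term $\langle u,v_{j^*}\rangle$ from the single entry $(1,j^*)$. Given all hidden variables, this changes the law of the halted transcript by KL divergence at most $\frac1210^{-4}\langle u,v_{j^*}\rangle^2$. Since $\mathbb E|\langle u,v_{j^*}\rangle|\le1$, Pinsker's inequality shows that $\mathbb E\phi$ changes by at most $0.005$.

Let $\Phi(\rho)$ be $\mathbb E\phi$ in the blanked model. It is continuous on $[0,1]$, and we have shown that $\Phi(1)-\Phi(0)\ge0.41$. For large $C_0$, this contradicts the following lemma. ∎

**Lemma 3.** *For every $\rho\in(0,1)$, $|\Phi'(\rho)|\le C/\Lambda$.*

The remaining appendices prove Lemma 3. In both, we condition on $\pi$ and relabel the arms so that $\pi(i)=i$. In particular, $j^*=1$. Let $\mathcal D$ be the halted transcript of the blanked model, and define
$$M_{ij}=\sigma\sum_{t:(i_t,j_t)=(i,j)}(y_t-\sigma Y_{ij}),\qquad S=\sum_{j\ne1}M_{1j}v_j .$$
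With $\mathcal D$ held fixed, the log-likelihood has derivative $M_{ij}$ in $Y_{ij}$, and $\partial M_{ij}/\partial Y_{ij}=-\mu_{ij}$. Its gradient in $u$ is $S$.

Call an event *negligible* if its probability is at most $(m/\epsilon)^Ce^{-c\Lambda}$, with $c,C$ independent of $C_0$. Every variable integrated below has second moment at most $(m/\epsilon)^C$. By Cauchy–Schwarz, for large $C_0$, negligible events contribute at most $1/\Lambda$ to these expectations.

## Appendix E

This appendix shows that $\alpha_1$ prevents the agent from learning any one direction of $u$ accurately.

Let $b=\lfloor d/\Lambda\rfloor$. Let $\mathcal R$ be the event that, for every nonempty $I\subseteq[m]$ with $|I|\le b$, the matrices with columns $(v_j)_{j\in I}$ and $(a_j)_{j\in I}$ have all singular values in $[1/2,2]$.

A $d\times b$ matrix with independent $N(0,1/d)$ entries has all singular values within $\sqrt{b/d}+x$ of $1$, except with probability $2e^{-dx^2/2}$ (Davidson and Szarek, 2001). Taking $x=1/4$ and a union bound over at most $m^b\le e^{d/C_0}$ sets shows that $\mathcal R^c$ is negligible.

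Let $\mathcal H$ consist of all hidden vectors except $\alpha_1$. Let $\mathcal F_t$ be generated by $\mathcal H$ and the first $t$ rounds. Put $\kappa=216\Lambda q/d$.

**Lemma 4.** *There is a random vector $S^*$ with $\mathbb E[S^*\mid\mathcal D,\mathcal H]=\mathbb E[S\mid\mathcal D,\mathcal H]$ such that, on $\mathcal R$:*

1. *Given $\mathcal H$, $S^*$ has law $N(0,\kappa I)$.*
2. *In every round serving a user other than user 1, $\eta_t$ is standard normal given $\mathcal F_{t-1}$ and $S^*$.*

*Proof.* Integrate out $\alpha_1$. In a round serving user 1, $y_t$ is conditionally Gaussian given $\mathcal F_{t-1}$. Its mean is affine in $u$, and its variance does not depend on $u$. The gradient and negative Hessian in $u$ of the marginal log-likelihood are therefore
$$\bar S_t=\sum_{t'\le t}f_{t'}\zeta_{t'},\qquad F_t=\sum_{t'\le t}f_{t'}f_{t'}^\top .$$
Here $\zeta_t$ is conditionally standard normal, and $f_t$ is predictable and vanishes in other users' rounds and after halting. Differentiating under the integral gives $\bar S_T=\mathbb E[S\mid\mathcal D,\mathcal H]$.

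Put $\bar v_1=0$ and $\bar v_j=v_j$ for $j\ne1$. Evaluating the Gaussian integral over $\alpha_1$ gives
$$x^\top F_Tx=\min_{z\in\mathbb R^d}\Big[\sum_j\mu_{1j}\big(\langle x,\bar v_j\rangle+\langle z,a_j\rangle\big)^2+\Lambda\|z\|^2\Big].$$
Let $\|x\|=1$. Sort the arms by decreasing $\mu_{1j}$ into blocks $I_0,I_1,\dots$ of size $b$, the last possibly smaller. On $\mathcal R$, some $z$ with $\|z\|\le4$ cancels every term in $I_0$. On each later block $I_p$, the unweighted squares sum to at most $(2+8)^2$, and each $\mu_{1j}$ is at most the average over $I_{p-1}$. Hence
$$x^\top F_Tx\le100q/b+16\Lambda\le\kappa .$$

On $\mathcal R$, define $S^*=\bar S_T+(\kappa I-F_T)^{1/2}\xi$, where $\xi$ is an independent standard Gaussian vector. Off $\mathcal R$, put $S^*=\bar S_T$. The conditional mean is as claimed.

On $\mathcal R$, for every $x$, the process
$$\exp\Big(\sqrt{-1}\,\langle x,\bar S_t\rangle-\tfrac12x^\top(\kappa I-F_t)x\Big)$$
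is a bounded martingale. Its terminal value is the characteristic function of $S^*$ given $\mathcal F_T$. So, given $\mathcal F_t$, $S^*$ has law $N(\bar S_t,\kappa I-F_t)$. Taking $t=0$ proves the first claim.

This conditional law does not change in a round serving another user. Hence that round's noise is independent of $S^*$ given $\mathcal F_{t-1}$, which proves the second claim. ∎

## Appendix F

**Proof of Lemma 3.** Sums over $i$ and $i'$ range over $\mathcal P'$.

*Step 1: two integrations by parts.* The vectors $u$ and $v_1$ have cross-covariance $\rho I/d$. In the blanked model, no entry depends on both. The gradients of the log-likelihood in $u$ and $v_1$ are $S$ and $\sum_iM_{i1}v_i$. The Gaussian interpolation formula thus gives
$$\Phi'(\rho)=\frac1d\sum_i\mathbb E\big[\phi\,M_{i1}\langle S,v_i\rangle\big].$$
Next integrate by parts in $v_i$, with $\mathcal D$ fixed. Both operations are valid because the likelihood is smooth and its derivatives are the likelihood times polynomials with finite moments.

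The gradient of the log-likelihood in $v_i$ is $M_{1i}u+g_i$, where
$$g_i=\sum_{j}M_{ij}v_j+\sum_{i'}M_{i'i}v_{i'} .$$
Also $\nabla_{v_i}M_{i1}=-\mu_{i1}v_1$ and $\operatorname{div}_{v_i}S=dM_{1i}-\mu_{1i}\langle u,v_i\rangle$. Therefore $\Phi'(\rho)=d^{-2}\mathbb E[\phi(\Gamma+\langle S,R\rangle)]$, where
$$\Gamma=\big(d+\langle S,u\rangle\big)\sum_iM_{i1}M_{1i}-\sum_iM_{i1}\mu_{1i}\langle u,v_i\rangle,\qquad R=\sum_i\big(M_{i1}g_i-\mu_{i1}v_1\big).$$
Both $\phi$ and $R$ are functions of $(\mathcal D,\mathcal H)$. By Lemma 4 we may replace $S$ by $S^*$ in $\langle S,R\rangle$, so
$$|\Phi'(\rho)|\le d^{-2}\big(\mathbb E|\Gamma|+\mathbb E|\langle S^*,R\rangle|\big). \tag{11}$$

We will repeatedly use the exponential martingale inequality. For conditionally standard normal $\eta_t$, predictable $c_t$ and fixed $V>0$,
$$\mathbb P\Big(\exists t:\ \Big|\sum_{t'\le t}c_{t'}\eta_{t'}\Big|>\sqrt{\Lambda V},\ \ \sum_{t'\le t}c_{t'}^2\le V\Big)\le2e^{-\Lambda/2}. \tag{12}$$
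Apply (12) with a union bound over entries and pull counts, together with Gaussian tail bounds. Outside a negligible event, at all times,
$$|M_{ij}|\le\sqrt{\Lambda\mu_{ij}}\ \text{ for every entry},\qquad \eta_t^2\le\Lambda,\qquad |\langle u,v_j\rangle|\le\sqrt{\Lambda/d}\ \text{ for } j\ne1 .$$
The bounds below also hold outside negligible events.

*Step 2: the term $\Gamma$.* The entries $(i,1)$ and $(1,i)$ are distinct. So $\sum_iM_{i1}M_{1i}$ is a martingale of the form in (12), with sum of squared coefficients at most $2\Lambda K_2$. By (10), its magnitude is at most $C\Lambda q/\sqrt m$.

Similarly, $\langle S,u\rangle$ has sum of squared coefficients at most $q\Lambda/d$. By (8), its magnitude is at most $\Lambda\sqrt{q/d}\le d$. Finally, Cauchy–Schwarz gives
$$\sum_i|M_{i1}|\,\mu_{1i}\,|\langle u,v_i\rangle|\le\frac{\Lambda}{\sqrt d}\sum_i\sqrt{\mu_{i1}}\,\mu_{1i}\le\Lambda\sqrt{qK_2/d}\le\Lambda d\sqrt{K_2}.$$
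Since (8) implies $q\le\Lambda^{-2}d\sqrt m$, we obtain
$$\frac{|\Gamma|}{d^2}\le\frac{C\Lambda q}{d\sqrt m}\le\frac C\Lambda . \tag{13}$$

*Step 3: the term $\langle S^*,R\rangle$.* Work on $\mathcal R$, in the filtration enlarged by $S^*$. Only rounds of users other than user 1 enter $R$, so (12) still applies by Lemma 4. The same lemma gives
$$\max_j|\langle S^*,v_j\rangle|\le\chi:=\sqrt{\kappa\Lambda}.$$

Let $H_i(t)=\langle S^*,g_i(t)\rangle$, where $g_i(t)$ uses the first $t$ rounds. Its increments are $\sigma c_{i,t}\eta_t$, with predictable $|c_{i,t}|\le2\chi$. The coefficient vanishes unless the pulled entry lies in row $i$ or column $i$, and there are at most $\nu_i/\sigma^2$ such rounds. By (12) and a union bound over $i$ and the number of these rounds,
$$|H_i(t)|\le2\chi\sqrt{\Lambda\nu_i}\qquad\text{for all } i,t .$$

Expanding the increments of $\sum_iM_{i1}H_i$ gives
$$\langle S^*,R\rangle=\sum_t\sigma c_t\eta_t+\langle S^*,v_1\rangle\sum_{t:\,i_t\in\mathcal P',\,j_t=1}\sigma^2(\eta_t^2-1), \tag{14}$$
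where
$$c_t=\sum_iM_{i1}(t-1)\,c_{i,t}+\mathbf 1\{i_t\in\mathcal P',\,j_t=1\}\,H_{i_t}(t-1).$$
At most three terms of $c_t$ are nonzero. Consequently,
$$\sum_t\sigma^2c_t^2\le3\sum_i\big(\Lambda\mu_{i1}\cdot4\chi^2\nu_i+\mu_{i1}\cdot4\chi^2\Lambda\nu_i\big)=24\Lambda\chi^2K_3 .$$
By (10) and (12), the first sum in (14) has magnitude at most $C\Lambda\chi q\sqrt{n/m}$.

The second term in (14) has magnitude at most $2\Lambda\chi\sum_i\mu_{i1}$. Since $\nu_i\ge q$ and $n\le m$,
$$\sum_i\mu_{i1}\le K_3/q\le400\,q\sqrt{n/m}.$$
Substituting $\chi=\Lambda\sqrt{216q/d}$ and the definition of $q$ yields
$$\frac{|\langle S^*,R\rangle|}{d^2}\le C\Lambda^2\sqrt{\frac{q^3n}{d^5m}}\le\frac C\Lambda . \tag{15}$$

Inserting (13) and (15) into (11), and adding the contribution of the negligible events, gives $|\Phi'(\rho)|\le C/\Lambda$ for every fixed $\pi$. Averaging over $\pi$ completes the proof. ∎
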